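\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{The Risk of Fully Bayesian Penalized Regression under an Arbitrary Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the ordinary posterior mean in linear regression with $p$ predictors and Gaussian errors of known variance. We prove that for every prior with independent coefficients, every design and every true mean, its prediction risk is at most $C\log^3(ep)\,(1+K)$, where $K$ is the Kullback--Leibler divergence from the true distribution of the data to their marginal distribution. No tempering, sparsity or tail condition is needed, and the posterior itself may be spread far more widely. One logarithm is unavoidable, and without independence the inequality fails by a power of $p$. The result extends to hierarchical priors. For the bridge prior, a single fixed hyperprior on the weight and the exponent of the penalty gives an oracle inequality over the whole family, from subset selection to ridge regression. If the exponent of this prior is kept away from zero, every hyperprior loses a power of $p$.
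\end{abstract}

\section{Introduction}

Subset selection, the lasso and ridge regression are all members of the bridge family \citep{FF93}, whose estimates minimize
\begin{equation}\label{eq:pen}
\|Y-Xb\|^2+\lambda\sum_{j=1}^p|b_j|^\alpha .
\end{equation}
Small values of $\alpha$ suit a few large effects and $\alpha=2$ suits many small ones. An analyst seldom knows which case applies, yet $\alpha$ is usually fixed in advance, as \citet[p.~72]{HTF09} recommend.

A Bayesian reads the penalty as a prior \citep{PC08,PSW14}. \citet{XJ17} proposed giving both $\lambda$ and $\alpha$ a distribution and predicting with the posterior mean, which averages over penalties. In their simulations this estimator was usually competitive with whichever penalty suited the data, whether sparse or dense. Their consistency theorems require $p=o(n)$, a well-conditioned design and prescribed values of $\lambda$, and so do not explain this. The question left open is whether averaging over penalties does about as well as the best penalty, for the design one actually has.

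Two general methods are available for bounding the risk of a posterior mean, and neither answers the question. The first shows that the whole posterior contracts. This has been done for arbitrary designs with priors that explicitly penalize model size \citep{CSV15,GVZ20}. Results for continuous shrinkage priors place conditions on the design and on the prior \citep{Ar13,SL23}, and recent work on exact risks takes the design to be orthogonal \citep{Wa26}. Moreover, contraction at the desired rate can be false, as it is for the Bayesian lasso \citep{CSV15}. The second method is exponential weighting \citep{LB06,DT08,RT11}. It allows any prior and any design, but it requires the likelihood to be raised to a power of at most $1/2$, so it does not cover the posterior that is used in practice.

We show that independence of the coefficients can take the place of both tempering and contraction. Let $K$ be the Kullback--Leibler divergence from the true distribution of $Y$ to its marginal distribution under the prior. Our main result is that, for every product prior, every $X$ and every true mean $\mu$,
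\begin{equation}\label{eq:intro}
E\|E(X\beta\mid Y)-\mu\|^2\le C\log^3(ep)\,(1+K),
\end{equation}
where the error variance is one and $C$ is an absolute constant. The bound survives averaging over hyperparameters. For the bridge prior it compares the fully Bayesian estimator with the noiseless version of \eqref{eq:pen}, minimized over $b$, $\lambda$ and $\alpha$, and so gives a positive answer to the question above up to logarithmic factors.

The closest earlier results concern normal means. \citet{JZ09} bounded the distance between two Bayes rules by the Hellinger distance between their marginals, up to logarithms, and \citet{CW26} obtained sharp versions. Such bounds can be summed over coordinates when $X$ is orthogonal, but for other designs the posterior does not factor. \citet{MS22} showed that it is close to a product, to leading order in $p$, when the prior is bounded and the off-diagonal part of $X^TX$ is small. Our proof shows that a mean-field approximation holds for every design once a subspace of dimension $O\{(1+K)\log(ep)\}$ is removed, with an error controlled by $K$. Inequality \eqref{eq:intro} can also be read as a reverse logarithmic Sobolev inequality, with independence in the role that Gaussian width plays in \citet{EL20}. To our knowledge no bound of this kind was known for general designs.

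Section~\ref{sec:model} describes the model. Section~\ref{sec:theory} contains the general risk bound, its limits and its hierarchical form. Section~\ref{sec:bridge} applies it to the bridge prior, and Section~\ref{sec:remarks} lists what remains open. The appendices contain the proofs.

\section{Hierarchical Model}\label{sec:model}

Let $X$ be any $n\times p$ matrix, with columns $X_1,\dots,X_p$. As in the theory of \citet{XJ17}, the error precision is known, and we scale it to one. The working model is
\[
Y\mid\beta\sim \mathrm N(X\beta,I_n),\qquad \beta\sim\Pi .
\]
We write $P$ for the resulting joint law of $(\beta,Y)$ and $M_\Pi$ for the marginal law of $Y$. The data actually follow $\N_\mu=\mathrm N(\mu,I_n)$, where $\mu\in\R^n$ need not lie in the column space of $X$. With $D$ denoting Kullback--Leibler divergence, define
\[
R(\Pi)=E_{\N_\mu}\|E_P(X\beta\mid Y)-\mu\|^2,\qquad K(\Pi)=D(\N_\mu\,\|\,M_\Pi).
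\]
We call $\Pi$ a product prior if $\Pi=\Pi_1\times\dots\times\Pi_p$, where the $\Pi_j$ are arbitrary probability measures on $\R$. Throughout, $L=\log(ep)$. The letters $C$ and $c$ denote positive constants that may change from line to line and are absolute unless we say otherwise.

Our main example is the bridge prior $\Pi_{\alpha,\lambda}$, under which the coefficients are independent with density
\begin{equation}\label{eq:bridge}
\nu(x\mid\alpha,\lambda)=\frac{(\lambda/2)^{1/\alpha}}{2\Gamma(1+1/\alpha)}\exp\left\{-\frac\lambda2|x|^\alpha\right\}.
\end{equation}
We fix $k_2\ge2$ and complete the hierarchy with the independent hyperpriors
\begin{equation}\label{eq:hyper}
\alpha\sim\mathrm{Unif}(0,k_2),\qquad \nu(\lambda)=(1+\lambda)^{-2},\quad\lambda>0 .
\end{equation}
Let $\Pi_{\rm B}$ be the resulting prior for $\beta$. The hyperpriors do not depend on $n$, $p$ or $X$. This model has one global $\lambda$. The model of \citet{XJ17}, which has a separate $\lambda_j$ for each coefficient, is treated in Remark~\ref{rem:local}.

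\section{Theory}\label{sec:theory}

\subsection{Risk under Independent Priors}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $n$, $p$, $X$, $\mu$ and every product prior $\Pi$,
\begin{equation}\label{eq:main}
R(\Pi)\le CL^3\{1+K(\Pi)\}.
\end{equation}
More generally, for every joint law $Q$ of $(\beta,Y)$ for which the right side is finite,
\begin{equation}\label{eq:robust}
E_Q\|E_Q(X\beta\mid Y)-\mu\|^2\le CL^3\{1+D(Q\,\|\,P)+D(Q_Y\,\|\,\N_\mu)\}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Inequality \eqref{eq:main} is the case of \eqref{eq:robust} in which $Y\sim\N_\mu$ and $\beta$ is drawn from the posterior. If $\beta$ is drawn from an approximate posterior, such as a variational one, then \eqref{eq:robust} bounds the risk of its mean. The only change is that the expected divergence from the approximation to the posterior is added to $K(\Pi)$.

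By Jensen's inequality,
\begin{equation}\label{eq:pac}
K(\Pi)\le\inf_\rho\left\{\frac12\int\|Xb-\mu\|^2\rho(db)+D(\rho\,\|\,\Pi)\right\},
\end{equation}
where $\rho$ ranges over probability measures. Up to a constant factor, the right side is the bound of \citet[Theorem 1]{DT08} for the tempered posterior mean. Their bound therefore holds for the untempered mean under any product prior, up to the factor $CL^3$ and the additive constant.

Theorem~\ref{thm:main} is stronger than this, because $K(\Pi)$ can be much smaller than the right side of \eqref{eq:pac}. For example, take $X=I_p$, $\mu=0$ and $\Pi=\mathrm N(0,p^{-1/2}I_p)$. Then $K(\Pi)\le1$. Both the right side of \eqref{eq:pac} and the posterior expectation of $\|\beta-\mu\|^2$ are of order $\sqrt p$. In particular, no argument that proceeds through contraction can prove \eqref{eq:main}.

Neither the logarithmic factor nor the independence assumption can be dropped.

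\begin{theorem}\label{thm:sharp}
Let $X=I_p$ and $\mu=0$. For all sufficiently large $p$,
\begin{enumerate}
\item[(a)] there is a product prior with $K(\Pi)\le2$ and $R(\Pi)\ge(\log p)/40$;
\item[(b)] there is a prior with $K(\Pi)\le C\log p$ and $R(\Pi)\ge cp^{1/6}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\subsection{Averaging over Hyperparameters}

Every prior is a mixture of product priors, so by Theorem~\ref{thm:sharp}(b) a hierarchical version needs a condition. It suffices that the mixture contain a reasonable share of each of its components.

\begin{theorem}\label{thm:hier}
Let $\Pi=\int\Pi_\theta\,\pi(d\theta)$, where each $\Pi_\theta$ is a product prior. Suppose that $\Pi_\theta\le e^{\omega(\theta)}\Pi$, as measures, for a measurable function $\omega$ with values in $[0,\infty]$. Then for every $a\in(0,1]$,
\[
R(\Pi)\le\frac{CL^3}{a}\left[1+\inf_\theta\{K(\Pi_\theta)+\omega(\theta)\}+\log\int e^{a\omega}\,d\pi\right].
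\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hier}.
\end{proof}

For standard hierarchies $\omega(\theta)$ is of order $\log p$, as the next two remarks show.

\begin{remark}\label{rem:local}
In the model of \citet{XJ17}, $\alpha$ is uniform on $[k_1,k_2]$ with $k_1>0$, and each $\lambda_j$ follows a mixture of two gamma distributions. Given $\alpha$, the coefficients are independent. Their density is an equal mixture of two densities proportional to $(f_i+|x|^\alpha/2)^{-e_i-1/\alpha}$. The derivative in $\alpha$ of each log density is bounded above, uniformly in $x$ and $\alpha$. Hence $\Pi_{\alpha'}\ge e^{-C}\Pi_\alpha$ whenever $\max(k_1,\alpha-1/p)\le\alpha'\le\alpha$. Theorem~\ref{thm:hier} applies with $e^{\omega}=C\{p+1/(\alpha-k_1)\}$ and $a=1/2$, where $C$ depends on the fixed hyperparameters.
\end{remark}

\begin{remark}
Suppose that $\beta_j=\sigma W_j$, where the $W_j$ are independent with a symmetric unimodal density and $\sigma$ is half-Cauchy. This includes the horseshoe \citep{CPS10}. Then $\Pi_{\sigma'}\ge e^{-1}\Pi_\sigma$ for $\sigma\le\sigma'\le(1+1/p)\sigma$. Theorem~\ref{thm:hier} applies with $e^\omega=Cp(\sigma+1/\sigma)$ and $a=1/2$.
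\end{remark}

\section{Estimation and Prediction with the Bridge Prior}\label{sec:bridge}

\subsection{An Oracle Inequality}

Define
\[
\Delta(\alpha,\lambda)=D(\N_0\,\|\,M_{\Pi_{\alpha,\lambda}}),\qquad \Lambda(\alpha,\lambda)=2+\lambda+\frac1\lambda+\frac1\alpha .
\]
The quantity $\Delta$ measures how well the prior can be distinguished from pure noise through the design $X$. It does not involve $\mu$ and plays the part of a variance term.

\begin{theorem}\label{thm:oracle}
There is a constant $C$, depending only on $k_2$, such that for all $n$, $p$, $X$ and $\mu$,
\begin{equation}\label{eq:oracleK}
R(\Pi_{\rm B})\le CL^3\inf_{0<\alpha\le k_2,\ \lambda>0}\left[K(\Pi_{\alpha,\lambda})+\log\{p\Lambda(\alpha,\lambda)\}\right].
\end{equation}
Moreover, $R(\Pi_{\rm B})$ is at most
\begin{equation}\label{eq:oracle}
CL^3\inf_{0<\alpha\le2,\ \lambda>0,\ b\in\R^p}\left[\|\mu-Xb\|^2+\lambda\sum_{j=1}^p|b_j|^\alpha+\Delta(\alpha,\lambda)+\log\{p\Lambda(\alpha,\lambda)\}\right].
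\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hier}.
\end{proof}

The first two terms in \eqref{eq:oracle} are the criterion \eqref{eq:pen} evaluated at the true mean. Thus the posterior mean attains the best balance of penalized approximation error and complexity over the whole family, up to logarithms.

\subsection{Sparse and Dense Settings}

Let $d_1,\dots,d_p$ be the eigenvalues of $X^TX$, and put
\[
s(b)=\sum_{j=1}^p\min(1,\sqrt n\,|b_j|),\qquad \ell(b)=\log\{enp(1+\max_j|b_j|)\}.
\]

\begin{corollary}\label{cor}
The following hold for every $\mu$, with $C$ depending only on $k_2$.
\begin{enumerate}
\item[(a)] If $\|X_j\|^2\le n$ for all $j$, then
\[
R(\Pi_{\rm B})\le CL^3\inf_b\left[\|\mu-Xb\|^2+\{1+s(b)\}\ell(b)\right].
\]
\item[(b)] For every $X$, every $b$ and every $\lambda>0$, $R(\Pi_{\rm B})$ is at most
\[
CL^3\left[\|\mu-Xb\|^2+\lambda\|b\|^2+\sum_{i=1}^p\frac{d_i^2\{1+\log(1+d_i/\lambda)\}}{(d_i+\lambda)^2}+\log\left\{p\left(2+\lambda+\frac1\lambda\right)\right\}\right].
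\]
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:hier}.
\end{proof}

The quantity $s(b)$ is at most the number of nonzero entries of $b$. It is also at most $n^{q/2}\sum_j|b_j|^q$ for every $q\in(0,1]$. For polynomially bounded coefficients, part (a) therefore gives the usual high-dimensional minimax prediction rates over sparse vectors and over $\ell_q$ balls \citep{RWY11,RT11}, up to logarithms, with no restricted eigenvalue condition. In part (b), $\sum_i d_i^2/(d_i+\lambda)^2$ is the variance of the ridge fit, and the first two terms bound its squared bias. Up to logarithms, the same estimator thus has the standard guarantee of the best-tuned ridge regression for the spectrum at hand.

\subsection{The Range of $\alpha$}

Corollary~\ref{cor}(a) is obtained by taking $\alpha$ of order $1/\ell(b)$. \citet{ACE26} found that exponents tending to zero also give adaptation to smoothness for series priors. In the present setting such small exponents are necessary.

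\begin{theorem}\label{thm:lower}
Fix $k_1\in(0,2]$ and let $X=I_p$. Let $\Pi$ be any mixture of the priors $\Pi_{\alpha,\lambda}$ over $\alpha\ge k_1$ and $\lambda>0$. The mixing distribution may depend on $p$. Let $\mu=(h,0,\dots,0)^T$ with $h^2=p^{k_1/(4-k_1)}$. Then $R(\Pi)\ge c\,p^{k_1/(4-k_1)}$ for $p\ge p_0$, where $c$ and $p_0$ depend only on $k_1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

At this same $\mu$, Corollary~\ref{cor}(a) gives $R(\Pi_{\rm B})\le CL^4$. For comparison, the lower bound is $cp^{1/3}$ for any hierarchy between the Bayesian lasso and ridge regression, and $cp^{1/7}$ when $\alpha\ge1/2$.

\section{Final Remarks}\label{sec:remarks}

For priors with independent coefficients, and for the usual hierarchies built on them, a bound on the risk of the posterior mean now follows from a bound on the expected log marginal likelihood. For the bridge prior this shows that averaging over the exponent adapts to sparse and dense effects under every design, provided that the exponent may approach zero.

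Three limitations remain. First, the factor in Theorem~\ref{thm:main} is only known to lie between $cL$ and $CL^3$. We expect $L$ to be the correct order but have not proved it. Second, the error variance is known. Some restriction is needed here, since for $X=I_n$ a Gaussian prior and the noise cannot be told apart. Third, the results concern prediction by the posterior mean. The example following \eqref{eq:pac} shows that they do not carry over to the size of credible sets.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The orthogonal projections onto a subspace $V$ and its complement are $\pr_V$ and $\pr_V^\perp$. Set
\[
t^2=48L,\qquad \tau=4t .
\]
We use the chain rule and the joint convexity of $D$, and its superadditivity when the second argument is a product measure. We also use $H^2(\pi,\pi')=\int(\sqrt{d\pi}-\sqrt{d\pi'})^2\le D(\pi\|\pi')$, and Pinsker's inequality in the form $\|\int g\,d(\pi-\pi')\|^2\le2\sup\|g\|^2D(\pi\|\pi')$. Finally, we need the following known results.
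\begin{enumerate}
\item[(F1)] (Donsker--Varadhan.) $E_QF\le D(Q\|P)+\log E_Pe^F$, with equality if $dQ\propto e^FdP$.
\item[(F2)] \citep{Ta96} A random vector $Z$ with law $\rho$ can be coupled with $G\sim\N_0$ so that $E\|Z-G\|^2\le2D(\rho\|\N_0)$. Hence $E\|\pr_VZ\|^2\le2\dim V+4D(\rho\|\N_0)$.
\item[(F3)] \citep[Theorem 3.1.1]{Ta95} Let $\mathcal G$ be an event in a product probability space, and let $f(x)=\min_{y,y'\in\mathcal G}\#\{j:x_j\notin\{y_j,y_j'\}\}$. Then $E2^f\le\Pr(\mathcal G)^{-2}$.
\item[(F4)] \citep[a consequence of Theorem 4.1.1]{Ta95} Let $F$ be convex and $l$-Lipschitz, let $s$ be a vector of independent fair signs, and let $m$ be a median of $F(s)$. Then $\Pr(|F(s)-m|>u)\le4e^{-u^2/(16l^2)}$. Hence $E\exp\{(F(s)-m)^2/(32l^2)\}\le5$.
\item[(F5)] \citep[Theorem 1.1]{Tr12} Let $A_j$ be independent positive semidefinite $d\times d$ matrices with $\|A_j\|\le u$ and $\|\sum_jEA_j\|\le m$. Then $\Pr(\|\sum_jA_j\|\ge y)\le d\,(em/y)^{y/u}$ for $y\ge m$.
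\end{enumerate}

The proof has three parts. Lemma~\ref{lem:one} treats a single coordinate. Lemma~\ref{lem:bounded} treats priors under which no coefficient can move the fit very far outside a small subspace. We then reduce the general case to that one by conditioning.

\subsection{One Coordinate}

The first lemma is in the spirit of \citet{JZ09}, who also bound a derivative by repeated integration by parts. Here two integrations are enough.

\begin{lemma}\label{lem:one}
Let $\pi$ be a probability measure on $[-\tau,\tau]$, let $z(g)=\int e^{yg-y^2/2}\pi(dy)$, and let $G\sim\mathrm N(0,1)$. Then $\delta=-E\log z(G)\ge0$ and
\[
E\{z'(G)/z(G)\}^2\le450\,\tau^2(2\delta+e^{-\tau^2/2}).
\]
\end{lemma}

\begin{proof}
Since $Ez(G)=1$ and $z-1-\log z\ge(\sqrt z-1)^2$, we have $\delta\ge E\{\sqrt{z(G)}-1\}^2$. Let $\phi$ be the standard normal density. Put $\tilde\phi(g)=\phi(g)$ for $|g|\le\tau$ and $\tilde\phi(g)=\phi(\tau)e^{-\tau(|g|-\tau)}$ otherwise. Then $\tilde\phi\ge\phi$, and $\tilde\phi$ has mass at most $e^{-\tau^2/2}$ outside $[-\tau,\tau]$. Define
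\[
w=\frac{\tilde\phi}{(1+z)^2},\qquad N_0^2=\int(z-1)^2w,\qquad N_1^2=\int(z')^2w,\qquad N_2^2=\int(z'')^2w .
\]
We have $|z'|\le\tau z$, $0\le z''\le\tau^2z$ and $|z'''|\le\tau z''$. In particular $|w'|\le3\tau w$, all three integrals are finite, and the boundary terms below vanish. Integration by parts gives
\begin{align*}
N_2^2&=-\int z'(z'''w+z''w')\le4\tau N_1N_2,\\
N_1^2&=-\int(z-1)(z''w+z'w')\le N_0(N_2+3\tau N_1).
\end{align*}
Hence $N_1\le7\tau N_0$. Because $(z-1)^2/(z+1)^2\le\min\{1,2(\sqrt z-1)^2\}$, we have $N_0^2\le2\delta+e^{-\tau^2/2}$. If $z\ge1/2$, then $(z'/z)^2\le9(z')^2/(1+z)^2$. If $z<1/2$, then $(z'/z)^2\le\tau^2\le9\tau^2(z-1)^2/(1+z)^2$. Thus $E(z'/z)^2\le9N_1^2+9\tau^2N_0^2\le450\tau^2N_0^2$.
\end{proof}

\subsection{The Bounded Case}

\begin{lemma}\label{lem:bounded}
Let $\Pi$ be a product prior and $V_0$ a subspace of $\R^n$. Suppose that each $\beta_j\pr_{V_0}^\perp X_j$ lies $\Pi$-almost surely in a fixed segment of length at most $\tau$. Suppose also that, for some $\kappa\ge1$,
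\[
D(Q\|P)\le\kappa,\qquad D(Q_Y\|\N_\mu)\le\kappa L,\qquad\dim V_0\le\kappa L .
\]
Then $E_Q\|E_Q(X\beta\mid Y)-\mu\|^2\le C\kappa L^3$.
\end{lemma}

\begin{proof}
Expectations without a subscript are taken under $Q$. Put
\[
\varepsilon=Y-\mu,\qquad r=Y-X\beta,\qquad\xi=X\beta-\mu=\varepsilon-r .
\]

\medskip\noindent\emph{Step 1: Gaussian couplings.}
By (F2) there is $G\sim\N_0$, conditionally independent of $\beta$ given $Y$, with $E\|\varepsilon-G\|^2\le2\kappa L$. Under $P$, the residual $r$ is standard normal and independent of $\beta$. Applying (F2) conditionally on $\beta$ gives $G'\sim\N_0$, independent of $\beta$, with $E\|r-G'\|^2\le2\kappa$. Therefore
\begin{equation}\label{eq:couple}
\xi+G'=G+W,\qquad E\|W\|^2\le8\kappa L .
\end{equation}
Let $0\preceq B\preceq I_n$ and take the expected quadratic form in $B$ of both sides. The terms $\tr B$ cancel, leaving
\begin{equation}\label{eq:quad}
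E\,\xi^TB\xi\le2\|B\|_F\sqrt{8\kappa L}+8\kappa L .
\end{equation}

\medskip\noindent\emph{Step 2: Removing the directions of large prior variance.}
Write $\pr_{V_0}^\perp\xi=\eta_0+\sum_{j=1}^p\eta_j$, where $\eta_0$ is constant and $\eta_j$ is $\beta_j\pr_{V_0}^\perp X_j$ minus its prior mean. Put
\[
A=\sum_{j=1}^pE_\Pi\eta_j\eta_j^T,\qquad B=A(I_n+A)^{-2},\qquad T=\tr(AB).
\]
Then $\|B\|_F^2\le T$, $\|AB\|\le1$, and $B$ vanishes on $V_0$. We bound $T$ by the characteristic function method of \citet{Es68}.

Let $\zeta_j=B^{1/2}(\eta_j-\eta_j')/\tau$, where $\eta_j$ and $\eta_j'$ are independent prior draws, so that $\|\zeta_j\|\le1$. Define $\Psi(g)=\sum_jE_\Pi(1-\cos g^T\zeta_j)$, and let $g\sim\N_0$. Using $e^{-\|y\|^2/2}=E_ge^{ig^Ty}$, independence, and $|u|\le e^{(|u|^2-1)/2}$ for each characteristic function $u$, we get
\[
E_\Pi\exp\{-\xi^TB\xi/(2\tau^2)\}\le E_ge^{-\Psi(g)/2}.
\]
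Also,
\[
E_g\Psi(g)=\sum_jE_\Pi\big(1-e^{-\|\zeta_j\|^2/2}\big)\ge\frac13\sum_jE_\Pi\|\zeta_j\|^2=\frac{2T}{3\tau^2}.
\]
Since $\Psi(g)=\frac12\sum_jE_\Pi|1-e^{ig^T\zeta_j}|^2$, the function $\sqrt\Psi$ is Lipschitz with constant at most $\|AB\|^{1/2}/\tau\le1$. Let $d\rho\propto e^{-\Psi/2}d\N_0$. By (F2) and then (F1),
\[
E_g\Psi(g)\le2\int\Psi\,d\rho+4D(\rho\|\N_0)=-4\log E_ge^{-\Psi(g)/2}.
\]
Hence $\log E_\Pi\exp\{-\xi^TB\xi/(2\tau^2)\}\le-T/(6\tau^2)$, and (F1) gives $E\,\xi^TB\xi\ge T/3-2\tau^2\kappa$. Comparison with \eqref{eq:quad} shows that $T\le C\kappa L$.

Let $V$ be spanned by $V_0$, $\eta_0$ and the eigenvectors of $A$ with eigenvalue greater than one. There are at most $4T$ such eigenvalues, so $\dim V\le C\kappa L$. By \eqref{eq:couple} and (F2),
\begin{equation}\label{eq:onV}
E\|\pr_V\xi\|^2+E\|\pr_V\varepsilon\|^2\le C\kappa L .
\end{equation}
Put $x_j=\pr_V^\perp\eta_j$ and $x=\sum_jx_j=\pr_V^\perp\xi$. Each $x_j$ is a function of $\beta_j$ with prior mean zero. It lies in a segment of length at most $\tau$ on a line $\R u_j$, where $u_j\in V^\perp$ is a unit vector. (Take $u_j=0$ if $\pr_V^\perp X_j=0$.) In particular $\|x_j\|\le\tau$. The matrix $\Sigma=\sum_jE_\Pi x_jx_j^T=\pr_V^\perp A\pr_V^\perp$ satisfies
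\begin{equation}\label{eq:Sigma}
\|\Sigma\|\le1,\qquad\|\Sigma\|_F^2\le4T\le C\kappa L .
\end{equation}
In view of \eqref{eq:onV}, it remains to bound the finite quantity $\mathcal R=E\|E(x\mid Y)\|^2$.

\medskip\noindent\emph{Step 3: A random half of the sum is nearly uncorrelated with every column.}
Let $\mathcal C=\{y:|u_j^Ty|\le\tau\text{ for all }j\}$ and let $d(y)$ be the distance from $y$ to $\mathcal C$. The function $d$ is convex, even and 1-Lipschitz. It depends only on the projection of $y$ onto the span of the $u_j$. Let $\sigma_1,\dots,\sigma_p$ be fair signs independent of everything else, and put $S=\{j:\sigma_j=1\}$ and $x_S=\sum_{j\in S}x_j$. We claim that
\begin{equation}\label{eq:half}
E\,d(x_S)^2\le C\kappa L^2 .
\end{equation}

For $g\sim\N_0$, the Cauchy--Schwarz inequality and a union bound give
\[
E\,d(4g)^2\le16\sqrt3\,p\,(2pe^{-\tau^2/32})^{1/2}\le C .
\]
Let $\beta'$ be an independent copy of $\beta$ under $Q$, and put $y_j=x_j-x_j'$. By \eqref{eq:couple} and the convexity of $d^2$,
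\begin{equation}\label{eq:dx}
E\,d(x)^2+E\,d\Big(\sum_jy_j\Big)^2\le C\kappa L .
\end{equation}

Write $y_j=s_j\rho_ju_j$, where $\rho_j=\|y_j\|\le\tau$ and $s_j=\pm1$, with $s_j$ a fair coin when $\rho_j=0$. Call the law of $(\rho,s)$ under $\Pi\times\Pi$ the reference law. Under it, all the $\rho_j$ and $s_j$ are independent and the signs are fair. The actual law of $(\rho,s)$ has divergence at most $2\kappa$ from the reference law.

Under the reference law $\sum_j\rho_j^2u_ju_j^T$ has mean $2\Sigma$. By (F5), applied on the span of the $u_j$, its norm exceeds $\tau^2L$ with probability at most $p\{2e/(\tau^2L)\}^L<1/2$. Let $\mathcal I=\mathcal I(\rho)$ be a smallest set such that
\[
\Big\|\sum_{j\notin\mathcal I}\rho_j^2u_ju_j^T\Big\|\le l^2:=2\tau^2L .
\]
By (F3), $2^{|\mathcal I|}$ has reference mean at most $4$. Hence $E|\mathcal I|\le C\kappa$ by (F1).

Given $\rho$ and $(s_j)_{j\in\mathcal I}$, the quantity $F=d(\sum_js_j\rho_ju_j)$ is a convex $l$-Lipschitz function of the remaining signs. Let $m$ be its conditional median under the reference law. By (F4) and (F1), $E(F-m)^2\le Cl^2\kappa$, and then $Em^2\le C\kappa L^2$ by \eqref{eq:dx}. Given $(\rho,s)$, the signs $\sigma_js_j$ are independent and fair. A second use of (F4) therefore yields
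\[
E\,d\Big(\sum_{j\in\mathcal I}y_j+\sum_{j\notin\mathcal I}\sigma_jy_j\Big)^2\le C\kappa L^2 .
\]
The same bound holds with $\sigma$ replaced by $-\sigma$. Since $d^2$ is convex and even, it follows that $E\,d(\sum_{j\notin\mathcal I}\sigma_jy_j)^2\le C\kappa L^2$. Also $E\|\sum_{j\in\mathcal I}\sigma_jy_j\|^2\le\tau^2E|\mathcal I|$. Thus $E\,d(\sum_j\sigma_jy_j)^2\le C\kappa L^2$, and Jensen's inequality in $\beta'$ gives
\[
E\,d\Big(\sum_j\sigma_j(x_j-Ex_j)\Big)^2\le C\kappa L^2 .
\]
By Pinsker's inequality, $E\|\sum_j\sigma_jEx_j\|^2=\sum_j\|Ex_j\|^2\le2\tau^2\kappa$. Hence $E\,d(\sum_j\sigma_jx_j)^2\le C\kappa L^2$. Since $x_S=(x+\sum_j\sigma_jx_j)/2$, this and \eqref{eq:dx} prove \eqref{eq:half}.

\medskip\noindent\emph{Step 4: Cross terms.}
Let $\beta^*$ be any random vector with the same law as $\beta$, such that $(\beta,\beta^*)$ is independent of $S$. Let $x_j^*$ be the corresponding summands, and define
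\[
\mathcal H(\beta^*)=E\sum_{j\notin S}H^2(\pi_j^*,\Pi_j),
\]
where $\pi_j^*$ is the conditional law of $\beta_j^*$ given $(S,\beta_S)$. We claim that
\begin{equation}\label{eq:cross}
\Big|E\sum_{i\ne j}x_i^Tx_j^*\Big|\le C\kappa L^2+CL\,\mathcal H(\beta^*).
\end{equation}
The left side equals $4|E\,x_S^Tx^*_{S^c}|$.

Let $w$ be the point of $2\mathcal C$ nearest to $x_S$, and let $v=x_S-w$. Then $\|v\|\le d(x_S)$ and $\vartheta:=\sup_{y\in\mathcal C}v^Ty=v^Tw/2$. For $y\in\mathcal C$ we have $v^T(x_S-y)\ge\|v\|^2+\vartheta$. Therefore $\|v\|^2+\vartheta\le\|v\|d(x_S)$, which implies $\vartheta+\|v\|^2/2\le d(x_S)^2/2$. It follows that, for every $y\in\R^n$,
\[
|v^Ty|\le\vartheta+\|v\|d(y)\le\tfrac12\{d(x_S)^2+d(y)^2\}.
\]
As $x^*_{S^c}$ has the same law as $x_S$, \eqref{eq:half} gives $E|v^Tx^*_{S^c}|\le C\kappa L^2$.

Now condition on $(S,\beta_S)$, which fixes $w$. The function $g_j(\beta_j)=w^Tx_j$ has prior mean zero and is bounded by $2\tau^2$. Write
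\[
d\pi_j^*-d\Pi_j=\big(\sqrt{d\pi_j^*}-\sqrt{d\Pi_j}\big)^2+2\sqrt{d\Pi_j}\big(\sqrt{d\pi_j^*}-\sqrt{d\Pi_j}\big).
\]
The Cauchy--Schwarz inequality then gives
\[
\Big|\int g_j\,d\pi_j^*\Big|\le3\tau^2H^2(\pi_j^*,\Pi_j)+\tau^{-2}\int g_j^2\,d\Pi_j .
\]
Summing over $j\notin S$, we obtain $|E\,w^Tx^*_{S^c}|\le3\tau^2\mathcal H(\beta^*)+\tau^{-2}E\,w^T\Sigma w$. For the last term,
\[
E\,w^T\Sigma w\le2E\,x_S^T\Sigma x_S+2E\|v\|^2=\tfrac12E\,\xi^T\Sigma\xi+\tfrac12\sum_jE\,x_j^T\Sigma x_j+2E\|v\|^2 .
\]
Here $E\,\xi^T\Sigma\xi\le C\kappa L$ by \eqref{eq:quad} and \eqref{eq:Sigma}. The variables $x_j^T\Sigma x_j/\tau^2$ lie in $[0,1]$ and are independent under $\Pi$, so (F1) gives $\sum_jE\,x_j^T\Sigma x_j\le\tau^2\kappa+2\|\Sigma\|_F^2$. Hence $E\,w^T\Sigma w\le C\kappa L^2$, and \eqref{eq:cross} follows.

For $\beta^*=\beta$, superadditivity and the chain rule give $\mathcal H(\beta)\le D(Q_\beta\|\Pi)\le\kappa$. Therefore
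\begin{equation}\label{eq:U}
\Big|E\|x\|^2-\sum_jE\|x_j\|^2\Big|\le C\kappa L^2 .
\end{equation}

\medskip\noindent\emph{Step 5: The conditional law of $\beta$ is nearly a product.}
Let $Q^Y$ be the conditional law of $\beta$ given $Y$, with marginals $Q_j^Y$. The density of $P$ with respect to $\Pi\times\N_\mu$ is $\exp\{(\|\varepsilon\|^2-\|r\|^2)/2\}$. Using this and \eqref{eq:onV},
\begin{equation}\label{eq:info}
E\,D(Q^Y\|\Pi)\le\kappa+\tfrac12E(\|\varepsilon\|^2-\|r\|^2)\le C\kappa L+E\,\varepsilon^Tx-\tfrac12E\|x\|^2 .
\end{equation}
With $G$ as in Step 1, define the product measure $\Pi^G=\Pi_1^G\times\dots\times\Pi_p^G$ by
\[
d\Pi_j^G=z_j^{-1}\exp\{G^Tx_j-\|x_j\|^2/2\}\,d\Pi_j,
\]
where $z_j$ is the normalizing constant. As a function of $u_j^TG$, $z_j$ has the form in Lemma~\ref{lem:one}. Put $\delta_j=-E\log z_j\ge0$ and
\[
\mathcal D=E\,D(Q^Y\|\Pi^G)+\sum_j\delta_j=E\,D(Q^Y\|\Pi)-E\,G^Tx+\tfrac12\sum_jE\|x_j\|^2 .
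\]
Since $G$ and $\beta$ are conditionally independent given $Y$,
\[
E(\varepsilon-G)^Tx=E(\varepsilon-G)^TE(x\mid Y)\le\sqrt{2\kappa L\mathcal R}.
\]
Combining this with \eqref{eq:info} and \eqref{eq:U} gives
\begin{equation}\label{eq:mf}
\mathcal D\le C\kappa L^2+\sqrt{2\kappa L\mathcal R}.
\end{equation}

\medskip\noindent\emph{Step 6: Conclusion.}
Let $\beta^*$ be a second draw from $Q^Y$, conditionally independent of $\beta$ given $Y$. Then
\begin{equation}\label{eq:split}
\mathcal R=E\,x^Tx^*=\sum_jE\|E(x_j\mid Y)\|^2+E\sum_{i\ne j}x_i^Tx_j^* .
\end{equation}
By Pinsker's inequality,
\[
\|E(x_j\mid Y)\|^2\le2\Big\|\int x_j\,d\Pi_j^G\Big\|^2+4\tau^2D(Q_j^Y\|\Pi_j^G).
\]
The norm of the integral is $|z_j'/z_j|$. By Lemma~\ref{lem:one} and superadditivity, the first sum in \eqref{eq:split} is at most $CL(\mathcal D+1)$.

For the second sum we bound $\mathcal H(\beta^*)$. Fix $S$ and $j\notin S$. Let $\pi_j$ be the law of $\beta_j$ given $\beta_S$, and let $Q_j^{Y,\beta_S}$ be its law given $(Y,\beta_S)$. Then $\pi_j=E(Q_j^{Y,\beta_S}\mid\beta_S)$ and $\pi_j^*=E(Q_j^Y\mid\beta_S)$. Hence
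\[
E\,H^2(\pi_j,\pi_j^*)\le E\,D(Q_j^{Y,\beta_S}\|Q_j^Y)\le E\,D(Q_j^{Y,\beta_S}\|\Pi_j^G).
\]
The first inequality is joint convexity. The second holds because $Q_j^Y$ is the mean of $Q_j^{Y,\beta_S}$ given $(Y,G)$, so that the two sides differ by $E\,D(Q_j^Y\|\Pi_j^G)$. By superadditivity and the chain rule, the sum of the right side over $j\notin S$ is at most $E\,D(Q^Y\|\Pi^G)\le\mathcal D$. The triangle inequality for $H$ now gives
\[
\mathcal H(\beta^*)\le2\mathcal D+2\mathcal H(\beta)\le2\mathcal D+2\kappa .
\]
From \eqref{eq:split}, \eqref{eq:cross} and \eqref{eq:mf},
\[
\mathcal R\le C\kappa L^2+CL\mathcal D\le C\kappa L^3+C\sqrt{\kappa L^3\mathcal R}.
\]
Since $\mathcal R$ is finite, $\mathcal R\le C\kappa L^3$.
\end{proof}

\subsection{The General Case}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to prove \eqref{eq:robust}. Put $\kappa=1+D(Q\|P)+D(Q_Y\|\N_\mu)$, and define $\varepsilon$, $r$ and $\xi$ as before.

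Let $F_j^{-1}$ be the quantile function of $\Pi_j$. Under $P$, represent $\beta_j=F_j^{-1}(1/2+s_jv_j)$, where the $v_j$ are uniform on $(0,1/2)$, the $s_j$ are fair signs, and all are independent. Extend $Q$ to $(v,s)$ by using their conditional law under $P$ given $\beta$. This does not change $D(Q\|P)$. We can write $\beta_j=c_j+s_ja_j$, where $c_j$ and $a_j\ge0$ are functions of $v_j$. By monotonicity, $|\beta_j-F_j^{-1}(1/2)|\le2a_j$.

Construct a set $J$ by examining $j=1,\dots,p$ in turn. Let $\varrho_j$ be the distance from $X_j$ to the span of the columns already selected, and select $j$ if $a_j\varrho_j>t$. Let $V_J$ be the span of the selected columns.

We first show that $J$ is small, by exposing one sign at a time as in \citet{Od88}. Let $(o_j)_{j\in J}$ be the Gram--Schmidt orthonormalization of $(X_j)_{j\in J}$. Let $N_J$ be the number of $j\in J$ with $|o_j^T\xi|>t$. Under $P$, condition on $v$ and on the signs outside $J$, and reveal the signs in $J$ in decreasing order of $j$. Since $o_j$ is orthogonal to the earlier selected columns, $o_j^T\xi$ equals $s_ja_j\varrho_j$ plus a quantity already revealed. Thus $|o_j^T\xi|>t$ has conditional probability at least $1/2$. As $(1+e^{-1})/2\le e^{-1/3}$, we have $E_Pe^{|J|/3-N_J}\le1$. By (F1),
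\begin{equation}\label{eq:J}
E_Q|J|/3\le\kappa+E_QN_J .
\end{equation}

Let $Q^J$ and $P^J$ be the laws of $(\beta,Y)$ given $J$. Comparison with the distribution on sets proportional to $p^{-|J|}$ shows that the entropy of $J$ under $Q$ is at most $1+E_Q|J|\log p$. Hence, by the chain rule,
\begin{equation}\label{eq:condKL}
E_QD(Q^J\|P^J)\le\kappa,\qquad E_QD(Q^J_Y\|\N_\mu)\le\kappa+E_Q|J|\log p .
\end{equation}
Under $P^J$, the residual $r$ is standard normal. Applying (F2) to $\varepsilon$ and $r$ conditionally on $J$ gives
\[
t^2E_QN_J\le E_Q\|\pr_{V_J}\xi\|^2\le2E_Q\|\pr_{V_J}\varepsilon\|^2+2E_Q\|\pr_{V_J}r\|^2\le8L\,E_Q|J|+16\kappa .
\]
Since $t^2=48L$, this and \eqref{eq:J} yield $E_Q|J|\le8\kappa$.

For a fixed set $J_0$, the event $\{J=J_0\}$ is an intersection of conditions on the individual $v_j$, because $J_0$ determines every $\varrho_j$. So $P^J$ is again the joint law arising from a product prior. Under that prior, $\beta_j\pr_{V_J}^\perp X_j=0$ for $j\in J$. For $j\notin J$,
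\[
|\beta_j-F_j^{-1}(1/2)|\,\|\pr_{V_J}^\perp X_j\|\le2a_j\varrho_j\le2t=\tau/2 .
\]
Lemma~\ref{lem:bounded} therefore applies to $Q^J$ and $P^J$, with $V_0=V_J$ and with
\[
\kappa_J=1+|J|+D(Q^J\|P^J)+L^{-1}D(Q^J_Y\|\N_\mu)
\]
in place of $\kappa$. By \eqref{eq:condKL}, $E_Q\kappa_J\le19\kappa$. Finally, by Jensen's inequality,
\[
E_Q\|E_Q(\xi\mid Y)\|^2\le E_Q\|E_Q(\xi\mid Y,J)\|^2\le CL^3E_Q\kappa_J\le CL^3\kappa .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
(a) Let each $\beta_j$ equal $u$ with probability $\epsilon$ and zero otherwise, where $\epsilon=p^{-3/5}\le1/2$ and $u^2=(\log p)/5$. For $G\sim\mathrm N(0,1)$, put $\zeta=e^{uG-u^2/2}$ and $z=1-\epsilon+\epsilon\zeta\ge1/2$. Then
\[
K(\Pi)=-pE\log z\le pE(1/z-1)=pE\{(z-1)^2/z\}\le2p\epsilon^2e^{u^2}=2 .
\]
The posterior mean of a coordinate is $u\epsilon\zeta/z$. On the event $G\le2u$ we have $\epsilon\zeta\le1$, so $z\le2$. Also $E[\zeta^2\,1\{G\le2u\}]=e^{u^2}/2$. Hence $R(\Pi)\ge pu^2\epsilon^2e^{u^2}/8=(\log p)/40$.

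(b) The construction is the random energy model of \citet{De81} near its critical point. Let $m=\lfloor\exp\{(p/5)^{1/3}\}\rfloor$, $N=\log m$ and $u_0=\sqrt{2N}$. Hoeffding's inequality for random sign vectors and a union bound give unit vectors $v_1,\dots,v_m\in\R^p$ with $|v_i^Tv_j|\le1/N$ for $i\ne j$. Let the prior be uniform on $\{uv_1,\dots,uv_m\}$, and write $K(u)$ and $R(u)$ for its divergence and risk. With $Z_i=v_i^TY$,
\[
K(u)=\frac{u_0^2+u^2}2-E\log\sum_ie^{uZ_i}.
\]
Gaussian integration by parts gives $K'(u)=R(u)/u$, a case of the identity of \citet{Ve10}.

For $u\ge u_0$, Jensen's inequality gives
\[
E\log\sum_ie^{uZ_i}\le\frac u{u_0}E\log\sum_ie^{u_0Z_i}\le uu_0 .
\]
For a bound in the other direction, the Sudakov--Fernique inequality shows that $E\max_iZ_i$ is at least $(1-1/N)^{1/2}$ times the expected maximum of $m$ independent standard normal variables. That expected maximum is $u_0-O\{(\log N)/u_0\}$. Hence there is an absolute constant $c_1\ge1$ such that
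\[
\tfrac12(u-u_0)^2\le K(u)\le\tfrac12(u-u_0)^2+c_1\log N,\qquad u_0\le u\le2u_0 .
\]
Put $u_1=u_0+2\sqrt{c_1\log N}$, which is at most $2u_0$ for large $p$. Then $K(u_1)-K(u_0)\ge c_1\log N$. By the mean value theorem, some $u\in(u_0,u_1)$ has $K'(u)\ge\frac12\sqrt{c_1\log N}\ge1$. For this $u$, $R(u)\ge u_0\ge cp^{1/6}$ and $K(u)\le3c_1\log N$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:hier} and~\ref{thm:oracle} and Corollary~\ref{cor}}\label{app:hier}

\begin{proof}[Proof of Theorem~\ref{thm:hier}]
Since $M_\Pi\ge e^{-\omega(\theta)}M_{\Pi_\theta}$, we have $K(\Pi)\le K(\Pi_\theta)+\omega(\theta)$ for every $\theta$. We may assume that $K(\Pi)$ is finite.

Let $P$ be the joint law of $(\theta,\beta,Y)$ in the hierarchical model. Let $Q$ be the law obtained by drawing $Y\sim\N_\mu$ and then drawing $(\theta,\beta)$ from the posterior. Then $D(Q\|P)=K(\Pi)$. Apply \eqref{eq:robust} conditionally on $\theta$ and average over $\theta$. By Jensen's inequality and the chain rule,
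\[
R(\Pi)\le E_Q\|E_Q(X\beta\mid Y,\theta)-\mu\|^2\le CL^3\{1+K(\Pi)+I(Y;\theta)\},
\]
where $I$ denotes mutual information under $Q$.

Under $Q$, as under $P$, the conditional law of $\theta$ given $(\beta,Y)$ has density $(d\Pi_\theta/d\Pi)(\beta)$ with respect to $\pi$. This does not depend on $Y$. By data processing and (F1),
\[
I(Y;\theta)\le I(\beta;\theta)\le E_Q\log\frac{d\Pi_\theta}{d\Pi}(\beta)\le E_Q\,\omega(\theta)\le\frac1a\left\{K(\Pi)+\log\int e^{a\omega}d\pi\right\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Fix $(\alpha,\lambda)$, write $\Lambda=\Lambda(\alpha,\lambda)$ and put $\delta=1/(p\Lambda^2)$. Consider the rectangle of pairs with $(1-\delta)\alpha\le\alpha'\le\alpha$ and $(1-\delta)\lambda\le\lambda'\le\lambda$. Its probability under \eqref{eq:hyper} is at least $\delta^2/(k_2\Lambda^2)$.

Since $y^\rho\le y+1-\rho$ for $y\ge0$ and $0\le\rho\le1$, we have $\lambda'|x|^{\alpha'}\le\lambda|x|^\alpha+\lambda\delta$ for all $x$. The logarithm of the constant in \eqref{eq:bridge} has derivatives in $\log\lambda$ and $\log\alpha$ equal to
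\[
\frac1\alpha\qquad\text{and}\qquad\frac{\psi(1+1/\alpha)-\log(\lambda/2)}\alpha,
\]
where $\psi$ is the digamma function. On the rectangle both are at most $C\Lambda^2$ in absolute value. Hence $\nu(x\mid\alpha',\lambda')\ge e^{-C/p}\nu(x\mid\alpha,\lambda)$ for all $x$, so $\Pi_{\alpha',\lambda'}\ge e^{-C}\Pi_{\alpha,\lambda}$. Integrating over the rectangle shows that Theorem~\ref{thm:hier} applies with $e^\omega=Ck_2p^2\Lambda^6$. Since $\Lambda^{1/2}$ is integrable under \eqref{eq:hyper}, we may take $a=1/12$. This proves \eqref{eq:oracleK}.

Now let $\alpha\le2$, and let $P$ be the joint law under $\Pi_{\alpha,\lambda}$. Let $Q^0$ be the law obtained by drawing $Y\sim\N_0$ and then $\beta$ from the posterior, so that $D(Q^0\|P)=\Delta(\alpha,\lambda)$. Let $Q^1$ be the law of $(\beta+b,Y+\mu)$ under $Q^0$. Its second marginal is $\N_\mu$. With $r=Y-X\beta$, it follows that
\begin{align*}
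K(\Pi_{\alpha,\lambda})\le D(Q^1\|P)=\Delta(\alpha,\lambda)&+\frac12E_{Q^0}\big(\|r+\mu-Xb\|^2-\|r\|^2\big)\\
&+\frac\lambda2\sum_jE_{Q^0}\big(|\beta_j+b_j|^\alpha-|\beta_j|^\alpha\big).
\end{align*}
All these expectations are finite by (F1). The law $Q^0$ is invariant under $(\beta,Y)\mapsto-(\beta,Y)$. Also, for $\alpha\le2$,
\[
\tfrac12(|x+y|^\alpha+|x-y|^\alpha)\le(x^2+y^2)^{\alpha/2}\le|x|^\alpha+|y|^\alpha .
\]
Therefore
\[
K(\Pi_{\alpha,\lambda})\le\Delta(\alpha,\lambda)+\frac12\|\mu-Xb\|^2+\frac\lambda2\sum_j|b_j|^\alpha,
\]
and \eqref{eq:oracle} follows from \eqref{eq:oracleK}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) Fix $b$, and take $m=\lceil\ell(b)\rceil$, $\alpha=1/m$ and $\lambda=12m$. Then $\log(p\Lambda)\le Cm$. The prior variance of a coefficient is
\[
(2/\lambda)^{2m}\,\Gamma(3m)/\Gamma(m)\le(6m/\lambda)^{2m}=4^{-m}.
\]
By the convexity of $D$, $\Delta(\alpha,\lambda)\le\frac12E\|X\beta\|^2\le np\,4^{-m}\le1$.

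We sparsify $b$ by Maurey's random rounding. Set $\tilde b_j=b_j$ if $\sqrt n|b_j|\ge1$. Otherwise, independently over $j$, set $\tilde b_j=\operatorname{sign}(b_j)/\sqrt n$ with probability $\sqrt n|b_j|$ and $\tilde b_j=0$ with the remaining probability. Then $E\|\mu-X\tilde b\|^2\le\|\mu-Xb\|^2+s(b)$. The expected number of nonzero entries of $\tilde b$ is $s(b)$, and each $|\tilde b_j|\le e^m$. Hence $\lambda E\sum_j|\tilde b_j|^\alpha\le12em\,s(b)$. Substitute $\tilde b$ in \eqref{eq:oracle} and take expectations.

(b) For $\alpha=2$ the marginal is $\mathrm N(0,I_n+XX^T/\lambda)$. With $y_i=d_i/(d_i+\lambda)$,
\[
2\Delta(2,\lambda)=\sum_i\{-\log(1-y_i)-y_i\}\le\sum_iy_i^2\{1-\log(1-y_i)\},
\]
as is seen by comparing power series. Substitute this in \eqref{eq:oracle}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
In this proof constants depend only on $k_1$. Let $\sigma=(2/\lambda)^{1/\alpha}$, so that \eqref{eq:bridge} is proportional to $e^{-|x/\sigma|^\alpha}$. Let $m_\theta(y)$ be the posterior mean of one coordinate given $\theta=(\alpha,\lambda)$ and the observation $y$. It is odd in $y$. Since the marginal density of $y$ is symmetric and unimodal, $m_\theta(y)\le y$ for $y\ge0$. Also, for $y\ge0$,
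\[
m_\theta(y)=\frac{\int x\sinh(xy)\,e^{-x^2/2-|x/\sigma|^\alpha}dx}{\int\cosh(xy)\,e^{-x^2/2-|x/\sigma|^\alpha}dx}\ge0 .
\]
For $0\le y\le1$ the numerator is at least $cy\min(\sigma,1)^3$ and the denominator is at most $C\min(\sigma,1)$. Thus
\begin{equation}\label{eq:weak}
m_\theta(y)\ge c\min(\sigma,1)^2\,y,\qquad0\le y\le1 .
\end{equation}

Put $\sigma_0=c_0h^{1-2/k_1}$, where $c_0\le1$ is chosen so that $\{h/(8\sigma_0)\}^{k_1}\ge4h^2$. Note that $\sigma_0\le1$ and $p\sigma_0^4=c_0^4h^2$. Suppose that $\sigma\le\sigma_0$. Then the prior variance is at most $C$, so $E\,e^{\beta_1y-\beta_1^2/2}\ge c$ by Jensen's inequality. Moreover,
\[
E[|\beta_1|\,1\{|\beta_1|>h/8\}]\le C\int_{h/(8\sigma_0)}^\infty ue^{-u^{k_1}}du\le Ce^{-2h^2}.
\]
Since $xy-x^2/2\le2h^2$ for $0\le y\le2h$, we conclude that for large $p$,
\begin{equation}\label{eq:strong}
m_\theta(y)\le h/8+C\le h/4,\qquad0\le y\le2h,\quad\sigma\le\sigma_0 .
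\end{equation}

With probability tending to one, $0\le Y_1\le5h/4$ and at least $p/5$ of the indices $j\ge2$ satisfy $1/2\le|Y_j|\le1$. Suppose that this event occurs. The posterior mean of $\beta_j$ is the posterior average of $m_\theta(Y_j)$. Let $w$ be the posterior probability that $\sigma>\sigma_0$.

If $w\ge1/2$, then by \eqref{eq:weak} the loss on the zero coordinates is at least $cp\sigma_0^4\ge ch^2$. If $w<1/2$, then by \eqref{eq:strong} the posterior mean of $\beta_1$ is at most $5wh/4+(1-w)h/4\le3h/4$, so the loss is at least $h^2/16$. Hence $R(\Pi)\ge ch^2$.
\end{proof}

\end{document}
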